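# A Nitsche-eXtended finite element method without coercivity for elliptic interface equations and their optimal control in two and three dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the symmetric Nitsche-eXtended finite element method of degree $k$ with one penalty $\lambda/h$, arbitrary convex flux weights and no stabilization of small cuts. This method can be indefinite however large $\lambda$ is. We assume quasi-uniform meshes with finitely many edge directions, a piecewise smooth solution, and a smooth closed interface that is randomly rotated and translated. We exclude a set of placements of small probability and a small, solution-dependent set of penalties in a bounded interval. The $L^2$ error is then $O(h^{k+2-d/2}|\log h|^{3/2})$ in dimension $d=2,3$, while smooth functionals and the gradient away from the interface converge optimally. The same $L^2$ bound holds for the control and state of a box-constrained distributed control problem with piecewise smooth state and co-state. Unfitted Dirichlet conditions are included. For trilinear elements on a periodic slab in three dimensions, we prove that half an order is really lost for suitable mesh-dependent solutions. This happens at every boundary position that avoids the mesh vertices, and for most penalties in any bounded interval.

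## 1 Introduction

Control problems for composite materials are conveniently discretized on meshes that ignore the material interface. We consider the problem

$$\min\ \tfrac12\|y-y_d\|_{L^2(\Omega)}^2+\tfrac\nu2\|u\|_{L^2(\Omega)}^2 \tag{1.1}$$

subject to

$$-\nabla\cdot(\alpha\nabla y)=f+u\ \text{ in }\Omega_1\cup\Omega_2,\qquad y=0\ \text{ on }\partial\Omega,\qquad [y]=0,\ \ [\alpha\partial_ny]=g\ \text{ on }\Gamma, \tag{1.2}$$

and

$$u\in U_{ad}:=\{v\in L^2(\Omega):u_a\le v\le u_b\}. \tag{1.3}$$

Here $\Omega\subset\mathbb R^d$, $d=2,3$, is a convex polygon or polyhedron. The subdomain $\Omega_1\Subset\Omega$ has a $C^\infty$ boundary $\Gamma$ with outer normal $n$, and $\Omega_2=\Omega\setminus\overline\Omega_1$. The coefficient equals a constant $\alpha_i>0$ in $\Omega_i$, $\nu>0$, and $[v]=v|_{\Omega_1}-v|_{\Omega_2}$. We assume $f,y_d\in L^2(\Omega)$, $g\in H^{1/2}(\Gamma)$ and $U_{ad}\ne\emptyset$.

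Wang, Yang and Xie [20] proved optimal error estimates for this problem. They combined variational discretization [13] with the linear Nitsche-XFEM of Hansbo and Hansbo [11]. As in Nitsche's original work [17], the analysis rests on coercivity. It needs a sufficiently large penalty and flux weights adapted to the cut volumes.

With arithmetic or harmonic weights, or at an unfitted Dirichlet boundary, no penalty independent of the cuts is large enough. Coercivity can be restored by ghost penalties [4, 6], aggregation [3], liftings [15, 21] or unbounded elementwise penalties. The last choice is examined in [8], and [9] gives a survey. The nonsymmetric method has a separate stability theory [5]. These analyses do not cover the plain symmetric method with a fixed penalty. Does that method fail only for exceptional cuts, or also for typical ones?

In this paper we obtain different answers in two and three dimensions. For most placements of $\Gamma$ and most penalties, Theorem 3.1 gives the following orders for piecewise smooth solutions. The first two columns hold up to a factor $|\log h|^{3/2}$.

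| | $L^2$ norm | $H^1$ seminorm | $H^1$ seminorm away from $\Gamma$ | smooth functionals |
|---|---|---|---|---|
| $d=2$ | $k+1$ | $k$ | $k$ | $2k$ |
| $d=3$ | $k+\frac12$ | $k-\frac12$ | $k$ | $2k$ |

Theorem 4.1 transfers the global orders to the control problem. Theorem 4.2 shows that, without control constraints and for $k\ge2$, the discrete control problem converges with no exceptional penalties. Theorem 5.1 proves the loss of half an order for a planar Dirichlet boundary in three dimensions. In that example, neither a shift of the mesh nor a larger fixed penalty removes the loss.

We treat the penalty as a spectral parameter and average over it by Boole's identity [16]. This idea comes from the theory of random operators [1, 2]. The average produces a factor that measures the number and thinness of the cuts. We compensate for it by an elementwise superconvergence estimate for the jump of an auxiliary coercive solution. That estimate uses weighted norms in the tradition of [18], together with a multiplier that remains stable on thin cuts.

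Section 2 fixes the notation. Section 3 treats the state and co-state equations, and Section 4 the control problem. Section 5 contains the lower bound, and Section 6 concludes.

## 2 Notation and optimality conditions

We write $\|\cdot\|_j$ and $|\cdot|_j$ for the broken Sobolev norm and seminorm on $\Omega_1\cup\Omega_2$, and $\|\cdot\|_D$ for the norm of $L^2(D)$. We set
$$L=|\log h|,\qquad \mathcal E(v)=|v|_1+h^{-1}\|v\|_0 .$$
Let $\varphi$ be the signed distance to $\Gamma$, positive in $\Omega_1$. Put $\varphi_1=\varphi$, $\varphi_2=-\varphi$ and $\rho=|\varphi|$. We fix a tubular neighbourhood $U=\{\rho<\rho_0\}\Subset\Omega$ in which $\varphi$ is smooth.

A *placement* is a choice $\Omega_1=\mathcal R\omega+\tau$, where $\omega$ is a fixed smooth domain. The rotation $\mathcal R$ is uniformly distributed, and $\tau$ is independent of it and uniform in a fixed ball. All placements are assumed to lie in a compact subset of $\Omega$.

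We fix $K\ge1$ and $\delta\in(0,1)$, and take $h$ sufficiently small. The constants in $\lesssim$ and $\simeq$ are independent of $h$, the placement, the flux weights and $\lambda\in[-K,K]$. They may depend on $K,\delta,k,\alpha,\nu$, the fixed geometry and the mesh family.

Let $X^k$ consist of the functions $w\in H_0^1(\Omega)$ for which
$$\|w\|_{X^k}=\|w\|_{k+1}+\sum_{i}\|w\|_{W^{k+1,\infty}(U\cap\Omega_i)}$$
is finite. For piecewise smooth $w$, we denote by $w_i$ the extension of $w|_{\Omega_i}$ by higher-order reflection along normals, followed by a cutoff in $U$.

Put $a(v,w)=\sum_i\alpha_i(\nabla v,\nabla w)_{\Omega_i}$. For $\zeta\in L^2(\Omega)$, let $w=S\zeta\in H_0^1(\Omega)$ solve $a(w,v)=(\zeta,v)$ for all $v\in H_0^1(\Omega)$. We use two standard regularity facts [7, 14]. First,
$$\|w\|_2\lesssim\|\zeta\|_0. \tag{2.1}$$
Second, if $\zeta=0$ in a ball $B(x,\varrho)$ with $x\in\Gamma$ and $\varrho\le\rho_0$, then for a fixed $c>0$,
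$$\varrho|w_i|_{W^{2,\infty}(B(x,c\varrho))}+|w_i|_{W^{1,\infty}(B(x,c\varrho))}\lesssim\varrho^{-d/2}\|\nabla w\|_{B(x,\varrho)}. \tag{2.2}$$

**Lemma 2.1** ([19]). *Problem (1.1)–(1.3) has a unique solution. It is characterized by (1.2), (1.3) and*
$$p=S(y-y_d),\qquad (p+\nu u,v-u)\ge0\quad\forall v\in U_{ad}. \tag{2.3}$$

**Remark 2.1.** Suppose that $f,y_d,u_a,u_b$ are piecewise Hölder continuous and $g\in C^{1,\gamma}(\Gamma)$ for some $\gamma>0$. Then $u$ is piecewise Hölder continuous, and Schauder estimates near $\Gamma$ give $y,p\in X^1$. Thus for $k=1$ our hypotheses allow arbitrary active sets.

## 3 Nitsche-XFEM for state and co-state equations

### 3.1 Extended finite element space and formulation

Let $\mathcal T_h$ be a conforming, shape-regular, quasi-uniform mesh of open simplices or axis-parallel boxes, with maximal diameter $h$. We assume that the edge directions belong to a fixed finite set. Cartesian meshes and their standard triangulations are examples.

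Let $W_h\subset H_0^1(\Omega)$ be the space of continuous $P_k$ or $Q_k$ elements, $k\ge1$. With $\chi_i$ the characteristic function of $\Omega_i$, set
$$V_h=\chi_1W_h+\chi_2W_h .$$
An element is *cut* if it meets $\Gamma$. We write $T_i=T\cap\Omega_i$ and $\Gamma_T=T\cap\Gamma$.

Let $\kappa_1,\kappa_2\ge0$ be any measurable functions on $\Gamma$ with $\kappa_1+\kappa_2=1$. Define
$$Jv=h^{-1/2}[v],\qquad Fv=h^{1/2}(\kappa_1\alpha_1\partial_nv_1+\kappa_2\alpha_2\partial_nv_2),$$
$$a_\lambda(v,w)=a(v,w)-(Fv,Jw)_\Gamma-(Jv,Fw)_\Gamma+\lambda(Jv,Jw)_\Gamma .$$
The method seeks $y^h\in V_h$ such that
$$a_\lambda(y^h,v)=\ell_u(v):=(f+u,v)+(g,\kappa_2v_1+\kappa_1v_2)_\Gamma\qquad\forall v\in V_h. \tag{3.1}$$
Integration by parts shows that (3.1) is equivalent to $a_\lambda(y-y^h,v)=0$ for all $v\in V_h$. We use this relation to define $w^h$ for any $w\in H^1_0(\Omega)$ that is piecewise $H^2$, in particular for the co-state.

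**Remark 3.1** (Dirichlet conditions). Take $\kappa_1=1$, and let all functions and data vanish in $\Omega_2$. Then (3.1) is the unfitted Nitsche method on $\Omega_1$ with $y=0$ on $\Gamma$. All proofs below apply to this case, with $S$ the Dirichlet solution operator.

### 3.2 Admissible placements

For a cut element $T$, define the depths
$$r_{T,i}=\max_{\overline T}\varphi_i\in(0,h],\qquad r_T=\min(r_{T,1},r_{T,2}).$$
Let $s_T\in\Gamma$ be the point nearest to the barycentre $x_T$, and put $n_T=n(s_T)$. Let $\theta(n)$ be the distance from $n$ to the finite set of unit normals of element faces, and set
$$H(s)=\int_\Gamma\frac{h}{(|s-s'|+h)^d}\,\frac{ds'}{\theta(n(s'))+h}.$$

A large constant $C_0$, depending only on $\omega$ and the mesh family, will be fixed in Lemma 3.2. A placement is *admissible* with constant $Q\ge1$ if $\Gamma$ meets the element faces in a set of zero surface measure and the following conditions hold.

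**(A1)** For each cut $T$, either $r_T\ge h^2/Q$, or $|e\cdot n_T|\ge C_0h$ for all unit edge directions $e$.

**(A2)** $\displaystyle\sum_{T\text{ cut}}\frac h{r_T}\big(L+H(s_T)\big)\le Qh^{1-d}L^2$.

**Lemma 3.1.** *A placement fails to be admissible with probability at most $C(Q^{-1}+h)$, where $C$ is independent of $Q$.*

*Proof.* The condition on faces holds almost surely by Fubini's theorem. Fix $\mathcal R$, $T$ and $i$. For translations that cut $T$, write $x_T-\tau=s+zn(s)$ with $s\in\mathcal R\partial\omega$ and $|z|\le h$. Then $d\tau\simeq ds\,dz$, and $\max_{\overline T}\varphi_i$ is monotone in $z$ with slope at least $1/2$ in modulus. There are $O(h^{-d})$ elements. Hence, for nonnegative functions $\Phi$ and $\Psi$,
$$\mathbb E_\tau\sum_{T\text{ cut}}\Phi(r_{T,i})\Psi(s_T)\lesssim h^{-d}\int_0^h\Phi(r)\,dr\int_\Gamma\Psi\,ds .$$

Under the random rotation, each normal is uniformly distributed on the sphere. So the part of $\Gamma$ where $|e\cdot n|<C_0h$ for some $e$ has expected measure $O(h)$. Likewise
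$$\mathbb E\int_\Gamma H\lesssim\mathbb E\int_\Gamma(\theta+h)^{-1}\lesssim L.$$
It follows that (A1) fails with probability $O(h^{3-d}/Q)$.

Some depth is below $h^{d+1}$ with probability $O(h)$. The sum in (A2), restricted to depths above $h^{d+1}$, has expectation $O(h^{1-d}L^2)$. Markov's inequality completes the proof. ∎

We now fix $Q$ so that this probability is at most $\delta$ for small $h$. Until the end of Section 4, the placement is admissible.

### 3.3 Estimates on cut elements

Each part of a cut element is comparable to a possibly very thin box attached to a vertex.

**Lemma 3.2.** *Let $T$ be cut, $i\in\{1,2\}$ and $r=r_{T,i}$. There are affine coordinates $t$ along the edges leaving a vertex, and numbers $r/h\simeq l_1\le\dots\le l_d\le1$, with the following properties. Put*
$$R=\{0\le t_j\le l_j\},\qquad A=h^{d-1}l_2\cdots l_d,\qquad |q|_R=\max_R|q|.$$
*Then*
$$T_i\cup\Gamma_T\subset CR,\qquad |\partial\varphi/\partial t_j|\lesssim r/l_j\ \text{ on }T. \tag{3.2}$$
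*For polynomials $q$ of bounded degree,*
$$\|q\|_{T_i}^2\simeq rA|q|_R^2,\qquad \|q\|_{\Gamma_T}^2\lesssim A|q|_R^2,\qquad \frac Ar\lesssim\frac{h^{d-2}}{\theta(n_T)+h}. \tag{3.3}$$
*Moreover, there is $c_1>0$ such that, if $r\le c_1h$,*
$$\|\nabla q\|_{T_i}^2+r^{-1}\|q\|_{\Gamma_T}^2\simeq (A/r)|q|_R^2. \tag{3.4}$$

*Proof.* Choose a vertex $x_0$ maximizing $x\mapsto\nabla\varphi_i(x_T)\cdot x$. Write $x=x_0+\sum t_je_j$, where the $e_j$ are the edge vectors at $x_0$. Order the numbers $g_j=-\nabla\varphi_i(x_T)\cdot e_j\ge0$ decreasingly, and put $l_j=\min(1,r/g_j)$. Then $g_1\simeq h$ and
$$\partial\varphi_i/\partial t_j=-g_j+O(h^2)\quad\text{on }T.$$

In the first alternative of (A1) we have $h^2\lesssim r$. Since $\varphi_i\le r-\sum g_jt_j+Ch^2$, the inequality $\varphi_i\ge0$ forces $g_jt_j\lesssim r$. Also $|\partial\varphi_i/\partial t_j|\lesssim g_j+r\lesssim r/l_j$. In the second alternative, with $C_0$ large, we have $-\partial\varphi_i/\partial t_j\in[g_j/2,2g_j]$, and the same two conclusions follow. This proves (3.2).

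Let $t^*$ maximize $\varphi_i$ on $\overline T$. For a small fixed $c>0$, the box
$$R'=(1-c)t^*+\frac c{2d}R$$
lies in $\overline T$ by convexity, and $\varphi_i\ge r/2$ on it by (3.2). Thus $\overline{T_i}$ lies between two boxes comparable to $R$, and $|R|\simeq rA$. Equivalence of polynomial norms gives the first relation in (3.3).

The surface $\Gamma_T$ is a graph of bounded slope over $(t_2,\dots,t_d)$, so $|\Gamma_T|\lesssim A$. This gives the second relation. The edges $e_2,\dots,e_d$ span a face, so $g_2\gtrsim h\theta(n_T)$. By (A1), $\max(g_2,r)\gtrsim h^2$. The third relation follows because $A/r\le h^{d-1}/\max(g_2,r)$.

The shortest side of $R$ has length $\simeq r$. Hence $|\nabla q|_R\lesssim r^{-1}|q|_R$, which gives "$\lesssim$" in (3.4).

For the converse, start at an interior point of $R'$ and increase $t_1$. One stays in $T$ for an increment $c/2$, while $\varphi_i$ decreases at a rate $\simeq h$. If $r\le c_1h$ with $c_1$ small, one therefore reaches $\Gamma_T$ within distance $Cr$. Comparing the values of $q$ at the two points and averaging over $R'$ yields
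$$A|q|_R^2\lesssim\|q\|_{\Gamma_T}^2+r^2A|\nabla q|_R^2\lesssim\|q\|_{\Gamma_T}^2+r\|\nabla q\|_{T_i}^2 .\qquad∎$$

A subscript $T$ on a form or norm denotes the contribution of $T$. By (3.3), we can choose $\Lambda_T=Ch/r_T\ge1$ so that
$$\|Fv\|_{\Gamma_T}^2\le\tfrac14\Lambda_T\,a_T(v,v)\qquad\forall v\in V_h. \tag{3.5}$$
Let $\Lambda$ equal $\Lambda_T$ on $\Gamma_T$, and define
$$|||v|||^2=a(v,v)+\|\Lambda^{1/2}Jv\|_\Gamma^2+\|\Lambda^{-1/2}Fv\|_\Gamma^2 .$$
Condition (A2) gives
$$N:=\sum_{T\text{ cut}}\Lambda_T\lesssim h^{1-d}L. \tag{3.6}$$

Weighted estimates require us to multiply a discrete function by a weight. We do this in the Bernstein basis of $W_h$, whose members are indexed by the equispaced nodes $x_\beta$. Given numbers $\mu_\beta$, let $\mathcal M:V_h\to V_h$ multiply the coefficient with index $\beta$ by $\mu_\beta$, in both components.

**Lemma 3.3.** *If $|\mu_\beta|\le1$ whenever $x_\beta\in\overline T$, then*
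$$|||\mathcal Mv|||_T\lesssim|||v|||_T+h^{-1}\|v\|_T\qquad\forall v\in V_h .$$

*Proof.* If $T$ is uncut or $r_T\ge c_1h$, this follows from (3.3) and inverse estimates. Otherwise let $r_T=r_{T,i}$, and let $i'$ be the other index. Since $r_{T,1}+r_{T,2}\gtrsim h$, we have $r_{T,i'}\simeq h$, after decreasing $c_1$ if necessary.

On $T$ write $v=v_{i'}+\chi_iq$, where $q=v_i-v_{i'}$. The first summand and its image under $\mathcal M$ have no jump. By (3.3) and (3.5), their norms are $\lesssim h^{-1}\|v\|_{T_{i'}}$. In view of (3.4) and (3.5), it remains to show $|\mathcal Mq|_R\lesssim|q|_R$.

Let $q_a$ be the Bernstein coefficients of $q$, and $c_b$ its coefficients in the monomials $t^b$. The Bernstein polynomial with multi-index $a$ is $t^a$ times a polynomial that does not vanish at $0$. So the change of basis and its inverse are triangular for the componentwise order. Since $l^a\le l^b$ whenever $b\le a$,
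$$\max_a|q_a|l^a\simeq\max_b|c_b|l^b\simeq|q|_R .$$
The left side does not increase under $\mathcal M$. ∎

Let $I_mw=\chi_1\mathcal I_mw_1+\chi_2\mathcal I_mw_2$, where $\mathcal I_m$ is Lagrange interpolation of degree $m$. Let $B_T$ be the ball of radius $3h$ about $x_T$. The usual interpolation estimates hold on uncut elements.

**Lemma 3.4.** *Let $y\in X^k$, and let $w\in H_0^1(\Omega)$ be piecewise $H^2$. On cut elements,*
$$|||y-I_ky|||_T^2\lesssim\frac{h^{2k+d}}{\theta(n_T)+h}\|y\|_{X^k}^2, \tag{3.7}$$
$$|||w-I_1w|||_T^2\lesssim\sum_i\big(h^2|w_i|_{H^2(B_T)}^2+h|w_i|_{H^1(B_T)}^2\big). \tag{3.8}$$
*Consequently $|||y-I_ky|||\lesssim h^k\|y\|_{X^k}$ and $|||w-I_1w|||\lesssim h\|w\|_2$.*

*Proof.* The volume and flux terms follow from $\Lambda\ge1$ and the trace inequality $\|v\|^2_{\Gamma_T}\lesssim h^{-1}\|v\|_T^2+h\|\nabla v\|_T^2$ of [10, 11]. Apply Lemma 3.2 with $r=r_T$. The jump term in (3.7) is $\lesssim(A/r)h^{2k+2}\|y\|_{X^k}^2$, and (3.3) applies.

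For the jump term in (3.8), put $v=w_1-w_2$, which vanishes on $\Gamma$. Let $x_j$ be the vertices of $T$ and $N_j\ge0$ their nodal functions. By (3.2),
$$|\varphi(x_j)|\lesssim r+\sum_mt_m(x_j)\,r/l_m.$$
Therefore, on $\Gamma_T$,
$$\sum_jN_j|\varphi(x_j)|\lesssim r,\qquad |\mathcal I_1\varphi|\lesssim\min(h^2,r)\le hr^{1/2}.$$

Let $\bar g$ be the mean of $\nabla v$ on $B_T$. Compare $x_j$ with its nearest point on $\Gamma$, using the scaled embedding $H^2\subset C^{0,1/2}$. This gives
$$\big|v(x_j)-\varphi(x_j)\,\bar g\cdot\nabla\varphi(x_T)\big|\lesssim h|\bar g||\varphi(x_j)|+|\varphi(x_j)|^{1/2}h^{(3-d)/2}|v|_{H^2(B_T)} .$$
Multiply by $N_j$, sum, and use Jensen's inequality. On $\Gamma_T$ we obtain
$$|\mathcal I_1v|^2\lesssim r\big(h^2|\bar g|^2+h^{3-d}|v|^2_{H^2(B_T)}\big).$$
Since $\Lambda_Th^{-1}|\Gamma_T|\lesssim h^{d-1}/r$, this proves (3.8).

The global bounds follow because there are $O(h^{1-d})$ cut elements and $\|\nabla w_i\|^2_{\{\rho<4h\}}\lesssim h\|w\|_2^2$. ∎

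### 3.4 A coercive comparison scheme

The form
$$a_*(v,w)=a_\lambda(v,w)+((\Lambda-\lambda)Jv,Jw)_\Gamma$$
does not depend on $\lambda$ and is used only in the analysis. It is bounded in $|||\cdot|||$ on each element. By (3.5),
$$a_{*,T}(v,v)\ge\tfrac25|||v|||_T^2\qquad\forall v\in V_h. \tag{3.9}$$

Define $w^*\in V_h$ by $a_*(w-w^*,v)=0$ for all $v\in V_h$. Lemma 3.4, (2.1) and the usual duality argument give
$$|||w-w^*|||+\mathcal E(w-w^*)\lesssim h\|w\|_2,\qquad |||y-y^*|||+\mathcal E(y-y^*)\lesssim h^k\|y\|_{X^k}. \tag{3.10}$$

For $\psi\in L^2(\Gamma)$, define $G\psi\in V_h$ by
$$a_*(G\psi,v)=(\psi,\Lambda^{1/2}Jv)_\Gamma\qquad\forall v\in V_h.$$
Then $|||G\psi|||\lesssim\|\psi\|_\Gamma$. If $w=S\zeta$, then
$$(\zeta,G\psi)=a_*(w^*,G\psi)=(\psi,\Lambda^{1/2}Jw^*)_\Gamma. \tag{3.11}$$
Since $Jw=0$, (3.10) shows that
$$\mathcal E(G\psi)\lesssim\|\psi\|_\Gamma. \tag{3.12}$$

**Lemma 3.5.** *Let $\sigma\ge h$ be a $1$-Lipschitz function, and put $\sigma_T=\sigma(x_T)$. Suppose $\sigma_T\lesssim h$ whenever $\psi|_{\Gamma_T}\neq0$. Then*
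$$\sum_T\sigma_T^m|||G\psi|||_T^2\lesssim h^m\|\psi\|_\Gamma^2 \tag{3.13}$$
*for $m=2$. If $d=3$ and $\sigma=|x-x_0|+h$ with $x_0\in\Gamma$, then (3.13) also holds for $m=3$. In both cases, for piecewise $H^2$ functions $w\in H^1_0(\Omega)$ and all $w_I\in V_h$,*
$$|(\psi,\Lambda^{1/2}Jw^*)_\Gamma|^2\lesssim h^m\|\psi\|_\Gamma^2\sum_T\sigma_T^{-m}|||w-w_I|||_T^2. \tag{3.14}$$

*Proof.* Put $z=G\psi$ and normalize $\|\psi\|_\Gamma=1$. We have
$$(\psi,\Lambda^{1/2}Jw^*)_\Gamma=a_*(w,z)=a_*(w-w_I,z)-(\psi,\Lambda^{1/2}J(w-w_I))_\Gamma .$$
Hence (3.13) implies (3.14) for the same $m$.

Let $Y_m^2$ denote the left side of (3.13). Take $v=\mathcal Mz$ with $\mu_\beta=\sigma(x_\beta)^m$. On $T$ we have $v=\sigma_T^mz+v'$, and Lemma 3.3 gives
$$|||v'|||_T\lesssim\sigma_T^{m-1}\big(h|||z|||_T+\|z\|_T\big).$$
By (3.9),
$$\tfrac25Y_m^2\le(\psi,\Lambda^{1/2}Jv)_\Gamma-\sum_Ta_{*,T}(z,v').$$
The first term is $O(h^m)$, by (3.12) and the assumption on the support of $\psi$. Applying Young's inequality to the second term, we get
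$$Y_m^2\lesssim h^m+h^2Y_{m-2}^2+\|\sigma^{m/2-1}z\|_0^2. \tag{3.15}$$
For $m=2$, the claim now follows from (3.12).

Let $m=d=3$. Since $Y_1^2\le Y_0Y_2\lesssim h$, it remains to prove $\|\sigma^{1/2}z\|_0^2\lesssim h^3$. Let $h\le\varrho\le\rho_0$. Take $\zeta$ supported in $\{\sigma\ge2\varrho\}$ with $\|\zeta\|_0=1$, and put $w=S\zeta$. By (2.1) and the embedding $H^1\subset L^6$, we have $\|\nabla w\|_{B(x_0,\varrho)}\lesssim\varrho$. So (2.2) gives
$$|D^2w_i|\lesssim\varrho^{-3/2},\qquad|\nabla w_i|\lesssim\varrho^{-1/2}\qquad\text{in }B(x_0,c\varrho).$$
Use these bounds in the local interpolation estimates when $B_T\subset B(x_0,c\varrho)$. All other elements have $\sigma_T\gtrsim\varrho$. We find
$$\sum_T\sigma_T^{-2}|||w-I_1w|||_T^2\lesssim h^2(\varrho^{-2}+L\varrho^{-1}).$$
By (3.11) and (3.14) with $m=2$,
$$\|z\|^2_{\{\sigma\ge2\varrho\}}\lesssim h^4(\varrho^{-2}+L\varrho^{-1}).$$
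Multiply by $\varrho$ and sum over dyadic $\varrho$. Using (3.12) on $\{\sigma<2h\}$, we obtain $\|\sigma^{1/2}z\|_0^2\lesssim h^3+h^4L^2\lesssim h^3$. ∎

The next estimate gains half an order over (3.10), although it carries the stronger weight $\Lambda$ in place of $\Lambda^{1/2}$.

**Lemma 3.6.** *For $y\in X^k$,*
$$\|\Lambda Jy^*\|_\Gamma\lesssim h^{k+1/2}L\,\|y\|_{X^k}.$$

*Proof.* Fix a cut element $T_0$. Apply (3.14) with $m=d$, $\sigma=|x-s_{T_0}|+h$ and $w_I=I_ky$, taking for $\psi$ the restriction of $\Lambda^{1/2}Jy^*$ to $\Gamma_{T_0}$.

Since $\int_U\sigma^{-d}\lesssim L$, the uncut elements contribute $O(h^{2k}L)\|y\|_{X^k}^2$ to the sum. By (3.7), the cut elements contribute $O(h^{2k}H(s_{T_0}))\|y\|^2_{X^k}$. Here we use that $\sigma$ and $\theta+h$ vary by bounded factors over distances $O(h)$. Thus
$$\|\Lambda^{1/2}Jy^*\|_{\Gamma_{T_0}}^2\lesssim h^{2k+d}\big(L+H(s_{T_0})\big)\|y\|_{X^k}^2 .$$
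Multiply by $\Lambda_{T_0}$, sum, and use (A2). ∎

### 3.5 Error estimates without coercivity

On $V_h\cap\ker J$ the form $a_\lambda$ equals $a$ and is positive definite. So each $\psi\in Z_h:=JV_h$ has a unique lifting $E\psi\in V_h$ such that
$$JE\psi=\psi,\qquad a_\lambda(E\psi,v)=0\quad\forall v\in V_h\cap\ker J.$$
This lifting does not depend on $\lambda$. Hence there is a symmetric operator $\Sigma$ on $Z_h$, independent of $\lambda$, with
$$a_\lambda(E\psi,E\psi')=((\lambda-\Sigma)\psi,\psi')_\Gamma .$$
Let $\lambda_j$ be its eigenvalues and $\psi_j$ orthonormal eigenvectors. The scheme (3.1) is uniquely solvable exactly when $\lambda\notin\{\lambda_j\}$. For such $\lambda$, put
$$\mathcal G_\lambda b=\sum_j\frac{(b,\psi_j)_\Gamma}{\lambda-\lambda_j}\psi_j .$$

For $v\in V_h$ the definitions give
$$a_\lambda(w^h-w^*,v)=((\Lambda-\lambda)Jw^*,Jv)_\Gamma,\qquad a_*(w^h-w^*,v)=((\Lambda-\lambda)Jw^h,Jv)_\Gamma .$$
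Consequently,
$$Jw^h=Jw^*+\mathcal G_\lambda(\Lambda-\lambda)Jw^*,\qquad w^h-w^*=G\big(\Lambda^{-1/2}(\Lambda-\lambda)Jw^h\big). \tag{3.16}$$

**Lemma 3.7.** *Let $b,b'\in L^2(\Gamma)$ and $\epsilon>0$. Each of the following bounds holds for all $\lambda\in\mathbb R$ outside a set of measure at most $\epsilon$:*
$$\|\Lambda^{1/2}\mathcal G_\lambda b\|_\Gamma\lesssim\frac{N^{1/2}\|b\|_\Gamma}\epsilon,\qquad |(\mathcal G_\lambda b,b')_\Gamma|\lesssim\frac{\|b\|_\Gamma\|b'\|_\Gamma}\epsilon,\qquad \|\Lambda^{1/2}\mathcal G_\lambda\Lambda^{1/2}\|\lesssim\frac N\epsilon .$$

*Proof.* For $c_j>0$ and $t>0$, Boole's identity [16] states that each of the sets $\{\lambda:\pm\sum c_j/(\lambda-\lambda_j)>t\}$ has measure $\sum c_j/t$. For real $c_j$, it follows that the sum exceeds $t$ in modulus on a set of measure at most $4\sum|c_j|/t$.

Now let $Z(\lambda)=\sum v_j/(\lambda-\lambda_j)$, with $v_j$ in a finite-dimensional Hilbert space. A standard Gaussian vector $\gamma$ satisfies $|(\gamma,Z)|\ge\|Z\|/2$ with probability at least $1/2$. By Fubini's theorem,
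$$|\{\|Z\|>t\}|\le2\,\mathbb E\,|\{|(\gamma,Z)|>t/2\}|\le\frac{16}t\sum_j\|v_j\|. \tag{3.17}$$

The restrictions $\psi_j|_{\Gamma_T}$ lie in a space of bounded dimension. Bessel's inequality therefore gives $\sum_j\|\psi_j\|_{\Gamma_T}^2\lesssim1$, and so
$$\sum_j\|\Lambda^{1/2}\psi_j\|_\Gamma^2\lesssim N .$$
The three claims follow from (3.17) and the Cauchy–Schwarz inequality. For $v_j$ we take, in turn, $(b,\psi_j)\Lambda^{1/2}\psi_j$, then $(b,\psi_j)(b',\psi_j)$, and finally $\Lambda^{1/2}\psi_j\otimes\Lambda^{1/2}\psi_j$ with the Hilbert–Schmidt norm. ∎

**Theorem 3.1.** *Let $d\in\{2,3\}$, $k\ge1$, $K\ge1$ and $\delta\in(0,1)$, with geometry and meshes as in Sections 2 and 3.1. For small $h$, the placement is admissible with probability at least $1-\delta$.*

*For each admissible placement, each choice of weights and each solution $y\in X^k$, there is a set $\mathcal B$ of measure at most $\delta$ with the following property. For $\lambda\in[-K,K]\setminus\mathcal B$, the scheme (3.1) is uniquely solvable and*
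$$|y-y^h|_1+h^{-1}\|y-y^h\|_0\lesssim h^{k+1-d/2}|\log h|^{3/2}\|y\|_{X^k}, \tag{3.18}$$
$$\|\rho\nabla(y-y^h)\|_0\lesssim h^k\|y\|_{X^k}. \tag{3.19}$$
*Given $\zeta$ with $w=S\zeta\in X^k$, the set $\mathcal B$ can be chosen so that also*
$$|(\zeta,y-y^h)|\lesssim h^{2k}\|y\|_{X^k}\|w\|_{X^k}. \tag{3.20}$$

*Proof.* The first assertion is Lemma 3.1. Normalize $y$ and $w$ in $X^k$. Apply Lemma 3.7 with $\epsilon=\delta/10$ to $b=\Lambda Jy^*$ and to $b=Jy^*$. Neither vector depends on $\lambda$. By (3.16), (3.6) and Lemma 3.6,
$$\|\Lambda^{1/2}Jy^h\|_\Gamma\lesssim N^{1/2}\|\Lambda Jy^*\|_\Gamma\lesssim h^{k+1-d/2}L^{3/2}.$$

Next use the second identity in (3.16), together with (3.12) and with (3.13) for $\sigma=\max(\rho,h)$ and $m=2$. This gives
$$\mathcal E(y^h-y^*)+h^{-1}\|\rho\nabla(y^h-y^*)\|_0\lesssim\|\Lambda^{1/2}Jy^h\|_\Gamma. \tag{3.21}$$
With (3.10) we obtain (3.18). We also obtain (3.19), because $h^{2-d/2}L^{3/2}\lesssim1$.

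Finally, $(\zeta,y-y^*)=a_*(w-w^*,y-y^*)=O(h^{2k})$. By (3.11) and (3.16),
$$(\zeta,y^h-y^*)=((\Lambda-\lambda)Jy^*,Jw^*)_\Gamma+\big(\mathcal G_\lambda(\Lambda-\lambda)Jy^*,(\Lambda-\lambda)Jw^*\big)_\Gamma .$$
Expand the last term and apply the second bound of Lemma 3.7 four times. By Lemma 3.6, the right side is $O(h^{2k+1}L^2)$. ∎

**Remark 3.2.** The set $\mathcal B$ depends on the mesh, the placement, the weights and the solution. However, (3.21) holds for every $\lambda\in[-K,K]$ at which the scheme is uniquely solvable. A harmful penalty therefore shows up as a large value of the computable quantity $\|\Lambda^{1/2}Jy^h\|_\Gamma$.

## 4 Discretization of the optimal control problem

### 4.1 Discrete optimality conditions

Following [13, 20], we minimize (1.1) over $(y_h,u_h)\in V_h\times U_{ad}$ subject to $a_\lambda(y_h,v)=\ell_{u_h}(v)$ for all $v\in V_h$.

**Lemma 4.1.** *Suppose that $\lambda\notin\{\lambda_j\}$, or that $U_{ad}=L^2(\Omega)$. Then the discrete problem has a unique solution, and there is $p_h\in V_h$ with*
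$$a_\lambda(v,p_h)=(y_h-y_d,v)\quad\forall v\in V_h,\qquad (p_h+\nu u_h,v-u_h)\ge0\quad\forall v\in U_{ad}. \tag{4.1}$$

*Proof.* In the first case the state equation can be solved for every control. In the second case it can be satisfied for every state by a suitable control. So the feasible set is nonempty, closed and convex, and the constraint is surjective. The cost is strictly convex and coercive, and the Lagrange multiplier rule applies. ∎

### 4.2 Error estimates

Put $D=\|y\|_{X^k}+\|p\|_{X^k}$.

**Theorem 4.1.** *Let the placement be admissible and $y,p\in X^k$. For all $\lambda\in[-K,K]$ outside a set of measure at most $\delta$,*
$$\|u-u_h\|_0+\|y-y_h\|_0\lesssim h^{k+2-d/2}|\log h|^{3/2}D, \tag{4.2}$$
$$\mathcal E(y-y_h)+\mathcal E(p-p_h)\lesssim h^{k+1-d/2}|\log h|^{d-1/2}D. \tag{4.3}$$

*Proof.* The comparison argument of [13, 20] needs only symmetry and solvability, and we recall it. The operator $S_h\zeta=(S\zeta)^h$ is self-adjoint in $L^2(\Omega)$, and
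$$y_h-y^h=S_h(u_h-u),\qquad p_h-p^h=S_h(y_h-y). \tag{4.4}$$
Adding the variational inequalities in (2.3) and (4.1) gives
$$\nu\|u-u_h\|_0^2\le(u_h-u,p-p_h)=(u_h-u,p-p^h)-(y_h-y,y_h-y^h).$$
Hence
$$\nu\|u-u_h\|_0^2+\|y-y_h\|_0^2\le\|y-y^h\|_0^2+\nu^{-1}\|p-p^h\|_0^2 .$$
Apply (3.18) to $y$ and $p$, with exceptional sets of measure $\delta/3$ each. This proves (4.2).

By (3.10), $\|\Lambda^{1/2}J(S\zeta)^*\|_\Gamma\lesssim h\|\zeta\|_0$. Now use (3.16), (3.12) and the third bound of Lemma 3.7. Outside one more set of measure $\delta/3$, they give, for all $\zeta$ at once,
$$\mathcal E(S_h\zeta)\lesssim(h^{-1}+hN)\|\zeta\|_0\lesssim h^{-1}L^{d-2}\|\zeta\|_0 .$$
Estimate (4.3) follows from (4.4), (4.2) and (3.18). ∎

Without control constraints, a weaker estimate holds even at penalties where the state equation is singular.

**Theorem 4.2.** *Let the placement be admissible, $U_{ad}=L^2(\Omega)$ and $y,p\in X^k$. Then, for every $\lambda\in[-K,K]$,*
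$$\|u-u_h\|_0+\|y-y_h\|_0\lesssim h^{k-d/2}|\log h|^{3/2}D .$$

*Proof.* Put $\xi=y_h-y^*$ and $\pi=p_h-p^*$. Since $u=-p/\nu$ and $u_h=-p_h/\nu$, we have for $v\in V_h$
$$a_\lambda(\xi,v)=-\nu^{-1}(p_h-p,v)+((\Lambda-\lambda)Jy^*,Jv)_\Gamma,$$
$$a_\lambda(\pi,v)=(y_h-y,v)+((\Lambda-\lambda)Jp^*,Jv)_\Gamma .$$
Test with $\pi$ and $\xi$, respectively, and subtract:
$$(y_h-y,\xi)+\nu^{-1}(p_h-p,\pi)=((\Lambda-\lambda)Jy^*,J\pi)_\Gamma-((\Lambda-\lambda)Jp^*,J\xi)_\Gamma .$$
By (3.3), $\|Jv\|_\Gamma\lesssim h^{-1}N^{1/2}\|v\|_0$ on $V_h$. So (3.10) and Lemma 3.6 give
$$\|\xi\|_0+\|\pi\|_0\lesssim\big(h^{k+1}+N^{1/2}h^{k-1/2}L\big)D.$$
The claim follows from (3.6), (3.10) and the triangle inequality. ∎

## 5 A three-dimensional example

We now show that half an order can be lost for arbitrarily large fixed penalties. The example has a planar boundary that is transversal to all mesh edges.

Start with the unit cubic lattice. For a large integer $M$, put
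$$\mathbf m=(M^2-1,\ M^2,\ M^2+M),\qquad n=\mathbf m/|\mathbf m|,\qquad \eta=1/|\mathbf m|\simeq M^{-2}.$$
The lattice vectors $(M,0,1-M)$ and $(0,M+1,-M)$ are orthogonal to $n$, and we impose periodicity under both. Choose $W\in\eta\mathbb Z$ with $|W-M|\le\eta$, and let
$$\mathcal S_\tau=\{\tau-W<n\cdot x<\tau\}.$$
With $h=1/M$, the periodic slab $h\mathcal S_\tau$ has size of order one and carries a cubic mesh of width $h$.

On this slab we solve $-\Delta y=f$, with $y=0$ on the upper plane $\Gamma$ and $\partial_ny=0$ on the lower plane. We use trilinear elements and the Nitsche terms of Remark 3.1 on $\Gamma$.

**Theorem 5.1.** *Given $K\ge1$ and $\delta\in(0,1)$, there are $c>0$ and $M_0$ such that the following holds for $M\ge M_0$.*

*(i) For every $\lambda\in[-K,K]$, each closed interval of length $\eta$ contains a position $\tau$ at which the discrete problem is singular.*

*(ii) For every $\tau\notin\eta\mathbb Z$, there is an exact solution $y$ with $\|y\|_{W^{2,\infty}}\le1$, independent of $\lambda$, such that*
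$$\|y-y^h\|_0\ge ch^{3/2},\qquad |y-y^h|_1+h^{-1/2}\|y^h\|_\Gamma\ge ch^{1/2}$$
*for all $\lambda\in[-K,K]$ outside a set of measure at most $\delta$.*

*Proof.* We work on the unit lattice and write $\mathcal A_\tau$ for the Nitsche form. Since $\gcd\mathbf m=1$, we have $n\cdot\mathbb Z^3=\eta\mathbb Z$. So $\mathcal S_{\tau+\eta}$ is a lattice translate of $\mathcal S_\tau$, and it suffices to take $\tau\in[0,\eta]$. The cells meeting $\mathcal S_\tau$ are the same for all $\tau\in(0,\eta)$; we call them active. Every component of $n$ is close to $1/\sqrt3$.

*Step 1: elimination of thin cells.* Fix a small $\varepsilon_0$, depending only on $K$. Call an active cell $T$ thin if it penetrates $\mathcal S_0$ to a depth less than $\varepsilon_0$. Then $T\cap\mathcal S_\tau$ is a tetrahedron $\{t>0,\ n\cdot t<\varepsilon\}$, where $\varepsilon\le2\varepsilon_0$ and $d\varepsilon/d\tau=\pm1$.

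The nodal function $b_T$ of the opposite vertex equals $t_1t_2t_3$ on this tetrahedron and vanishes elsewhere in the slab. The other seven vertices belong to face neighbours of depth between $1/2$ and $1$.

The function $b_T$ is harmonic and vanishes on the three coordinate faces. Green's formula and homogeneity therefore give
$$\mathcal A_\tau(b_T,b_T)=\begin{cases}-c_2\varepsilon^7+\lambda c_3\varepsilon^8&\text{at the upper plane},\\ \ \ c_2\varepsilon^7&\text{at the lower plane},\end{cases}$$
with $c_2,c_3\simeq1$. For small $\varepsilon_0$, the first value is negative and of size $\varepsilon^7$. For trilinear $v$, the quantity $\mathcal A_\tau(v,b_T)$ is a polynomial in $\varepsilon$ divisible by $\varepsilon^4$.

Eliminating $b_T$ replaces the element form by
$$\hat{\mathcal A}_{\tau,T}(v,w)=\mathcal A_{\tau,T}(v,w)-\frac{\mathcal A_\tau(v,b_T)\,\mathcal A_\tau(w,b_T)}{\mathcal A_\tau(b_T,b_T)} .$$
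This form depends only on the seven remaining nodal values. Its matrix is smooth up to $\varepsilon=0$, is $O(\varepsilon)$, and has derivative $O(1)$. At the lower plane it annihilates constants. We obtain a condensed form $\hat{\mathcal A}_\tau$ on a fixed space, continuous in $\tau\in[0,\eta]$.

*Step 2: bounds for the condensed form.* Let $\mathcal S'$ and $\Gamma'$ be the parts of $\mathcal S_\tau$ and $\Gamma$ in cells that are not thin. Set
$$\|v\|_*^2=\|\nabla v\|_{\mathcal S'}^2+\|v\|_{\Gamma'}^2 .$$
Each such cell contains a ball of radius $\gtrsim\varepsilon_0$ inside the slab. Each cell meeting $\Gamma$ lies within two steps of a cell with $|\Gamma_T|\simeq1$. Hence $\|v\|_*$ controls, in $\ell^2$, the remaining nodal values on cells meeting $\Gamma$ and their differences on all cells. These norms are equivalent for $\tau\in[0,\eta]$.

The element matrices are Lipschitz in $\tau$, so
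$$|\hat{\mathcal A}_\tau(v,w)-\hat{\mathcal A}_{\tau'}(v,w)|\lesssim\eta\|v\|_*\|w\|_*\qquad(\tau,\tau'\in[0,\eta]). \tag{5.1}$$

The thin cells contribute at most $C\varepsilon_0\|v\|_*^2$ in modulus to $\hat{\mathcal A}_\tau(v,v)$. This $C$ is independent of $\varepsilon_0$, because their face neighbours have depth between $1/2$ and $1$. We fix $\varepsilon_0$ small and use the inverse trace inequality on the other cells. This gives
$$\hat{\mathcal A}_\tau(v,v)\ge\tfrac12\|\nabla v\|_{\mathcal S'}^2-C\|v\|_{\Gamma'}^2. \tag{5.2}$$

*Step 3: a singular position.* We count negative eigenvalues, as in a spectral flow argument. Their number for $\mathcal A_\tau$ equals their number for $\hat{\mathcal A}_\tau$ plus the number of upper thin cells of positive depth. The latter number is smaller at $\tau=0$ than at $\tau=\eta$, because the cell $(0,1)^3$ has depth zero at $\tau=0$.

But $\mathcal A_0$ and $\mathcal A_\eta$ agree up to a lattice translation. So $\hat{\mathcal A}_0$ and $\hat{\mathcal A}_\eta$ have different numbers of negative eigenvalues. By continuity, $\hat{\mathcal A}_{\tau^*}$ has a null vector $\phi\neq0$ for some $\tau^*\in[0,\eta]$. This proves (i).

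*Step 4: excitation of the null vector.* Fix $\tau\in(0,\eta)$ and normalize $\|\phi\|_*=1$. By (5.1) and (5.2), $\|\phi\|_{\Gamma'}\gtrsim1$ for large $M$.

Choose the eliminated coefficients of $\phi$ so that $\mathcal A_\tau(\phi,b_T)=0$. They are at most $C\varepsilon^{-3}$ times the local nodal values, after subtracting a constant at the lower plane. Since $\|\nabla b_T\|^2\simeq\varepsilon^7$, we get $\|\nabla\phi\|_{\mathcal S_\tau}\lesssim1$. Moreover, by (5.1),
$$|\mathcal A_\tau(v,\phi)|=|\hat{\mathcal A}_\tau(v,\phi)|\lesssim M^{-2}\|v\|_*\qquad\forall v\in V_h. \tag{5.3}$$

Let $\{B_j\}$ be a smooth nonnegative partition of unity on $\Gamma$ at a small scale $\varrho$, with bounded overlap and $\int_\Gamma B_j\simeq\varrho^2$. Extend each $B_j$ constantly along $n$. Take a smooth $\chi$ with $\chi(0)=0$, $\chi'(0)=1$ and $\chi=0$ on $[1,\infty)$. Put
$$v_j=\varrho\,\chi\big((\tau-n\cdot x)/\varrho\big)B_j,\qquad \beta_j=\mathcal A_\tau(v_j,\phi)=(\nabla v_j,\nabla\phi)+(B_j,\phi)_\Gamma .$$
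We have $\sum_j(\nabla v_j,\nabla\phi)^2\lesssim\varrho^3$. The scaled trace and Poincaré inequalities yield
$$1\lesssim\|\phi\|_\Gamma^2\lesssim\varrho^{-2}\sum_j(B_j,\phi)_\Gamma^2+\varrho\|\nabla\phi\|^2_{\mathcal S_\tau}\lesssim\varrho^{-2}\sum_j\beta_j^2+\varrho .$$
Fix $\varrho$ small, depending only on $K$. Then $\sum\beta_j^2\gtrsim1$, and the functions $v_j$ do not depend on $\lambda$.

*Step 5: one solution for most penalties.* Let $y=\sum\xi_jv_j$, where the $\xi_j$ are independent and uniform on $[-1,1]$. This function satisfies both boundary conditions. Also $\|y\|_{W^{2,\infty}}\lesssim1$ and $\|y\|_{H^1}\lesssim M$.

As in Section 3.5, only finitely many $\lambda$ are singular at the given $\tau$. For the others, consistency and (5.3) give
$$\Big|\sum_j\xi_j\beta_j\Big|=|\mathcal A_\tau(y^h,\phi)|\lesssim M^{-2}\|y^h\|_* .$$
An even log-concave density with variance $s^2$ is bounded by $C/s$ [12]. Hence $\|y^h\|_*\le tM^2$ has probability $O(t)$, uniformly in $\lambda$.

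Take $t$ to be a small multiple of $\delta$. By Fubini's theorem, some choice of the $\xi_j$ gives $\|y^h\|_*>tM^2$ outside a set of penalties of measure $\delta$.

The norm $\|y^h\|_*$ is bounded by $|y^h|_1+\|y^h\|_\Gamma$. By inverse estimates it is also bounded by $C\|y^h\|_0$. Since $\|y\|_{H^1}\lesssim M$, both errors in (ii) are $\gtrsim tM^2$ on the unit lattice, for large $M$.

Finally, replace $y$ by a small fixed multiple of $h^2y(x/h)$. Up to that factor, this multiplies the $L^2$ error by $h^{7/2}$ and the other error by $h^{5/2}$. This proves (ii). ∎

**Remark 5.1.** The optimal orders in this example would be $2$ and $1$. The orders $3/2$ and $1/2$ agree with (3.18) for $k=1$ and $d=3$. The slab is not among the closed interfaces of Theorem 3.1, however, and the solution in (ii) depends on the mesh. We do not prove a lower bound for a fixed solution on a curved interface.

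## 6 Conclusion

For smooth closed interfaces and piecewise smooth solutions, the symmetric Nitsche-XFEM with a fixed penalty converges without stabilization for most placements and most penalties. The same is true of the associated box-constrained control problem. In two dimensions at most a logarithmic factor is lost. In three dimensions the global bounds lose half an order, and a planar example shows that this loss can occur at every position that avoids the mesh vertices. The analysis assumes exact integration, its constants depend on the coefficients, and it does not address the conditioning of the linear systems.
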